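# An elementary proof of the joint null limit of the difference and ratio statistics for two high-dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zou, Lin, Zheng and Tian proved that $\operatorname{tr}(S_1-S_2)^2$ and $\operatorname{tr}(S_1S_2^{-1}-I_p)^2$, suitably centered, are jointly asymptotically normal when two populations have the same covariance matrix. We give a short, self-contained proof of their theorem. The setting is theirs. The data have independent components with four moments, the covariance matrix is positive definite with bounded norm and a limiting spectral distribution, and the dimension-to-sample-size ratios tend to $y_1\in(0,\infty)$ and $y_2\in(0,1)$. The proof reveals the data one coordinate at a time. Each coordinate changes the ratio statistic through an exact rank-one update, and its centering and variance are found by integrating polynomials. No result from random matrix theory is used.

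**MSC2020 subject classifications:** Primary 62H15, 62H10; secondary 60F05.

**Keywords and phrases:** Fisher matrix, high-dimensional covariance matrices, martingale central limit theorem, method of perpendiculars.

## Contents

- 1 Introduction
- 2 Main results
  - 2.1 Joint limiting null distribution of $T_d$ and $T_r$
  - 2.2 A recursion over the coordinates
  - 2.3 Two martingales
- Appendix
  - A.1 Review of classical results
  - A.2 Verification of the constants
  - A.3 Proofs of the theorem, propositions and lemmas
- References

## 1. Introduction

Comparing the covariance matrices of two populations is a basic problem of multivariate analysis. For $\nu=1,2$, let $x_{\nu1},\dots,x_{\nu N_\nu}$ be a sample from a $p$-dimensional population with covariance matrix $\Sigma_\nu$, and let $\bar x_\nu$ be its mean. Put $n_\nu=N_\nu-1$ and $S_\nu=n_\nu^{-1}\sum_i(x_{\nu i}-\bar x_\nu)(x_{\nu i}-\bar x_\nu)^T$. The hypothesis
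$$H_0:\ \Sigma_1=\Sigma_2=\Sigma \tag{1.1}$$
can be tested through a difference or through a ratio:
$$T_d=\operatorname{tr}(S_1-S_2)^2,\qquad T_r=\operatorname{tr}(S_1S_2^{-1}-I_p)^2 .$$

For large $p$, tests based on the difference were studied in [12], [9] and [16]. The statistic $T_r$ is a linear spectral statistic of a Fisher matrix. The central limit theorem for such statistics was obtained in [14], building on [1], and was extended to unknown means in [15]. These results do not give the joint law, since $T_d$ is not a function of the eigenvalues of $S_1S_2^{-1}$.

The joint limit is Theorem 2.1 of Zou, Lin, Zheng and Tian [17]. Their proof, the only one we know, reveals the observations one at a time. It imports the spectral central limit theorem of [15] and evaluates thirty conditional covariances, using contour integrals and expansions of products of up to four resolvents.

We reprove that theorem in full, with three simplifications. (1) We reveal coordinates instead of observations. The inverse $S_2^{-1}$ is then replaced by a rank-one recursion, and subtracting the sample means only changes the starting point of that recursion. (2) The analysis of $T_r$ requires only four traces and three matrix diagonals. It needs no Stieltjes transform and no theorem on extreme eigenvalues. (3) The covariance of $T_d$ and $T_r$ reduces to one further trace, because the recursion annihilates the coordinates already revealed. The only theorems quoted are the martingale central limit theorem and the inequalities of Doob and Burkholder. The separate results of [17] on local alternatives are not considered here.

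Revealing rows and projecting off the earlier ones is Girko's method of perpendiculars for random determinants [5], developed in [11] and [2]. The work closest to ours in method is [4], which applies it to likelihood ratio tests, including the test of (1.1), under $4+\delta$ moments. An exact row update for Hotelling's statistic is used in [10]. Our recursion is a form of Greville's update of a pseudoinverse [6], and we follow its traces by the differential equation method [13]. For $T_d$ we use Hoeffding's decomposition [8] and a version of Bonami's inequality [3].

Section 2 states the theorem and reduces it to three propositions. The Appendix contains the proofs.

## 2. Main results

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|\cdot\|_2$, $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms. The entrywise product is $\circ$, the vector of diagonal entries of $M$ is $\operatorname{diag}M$, and $\operatorname{tr}^2M=(\operatorname{tr}M)^2$. Constants $C$ do not depend on $p$ or on any running index, and $p$ is always large.

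- **Assumption A.** We have $x_{\nu i}=\boldsymbol\mu_\nu+\Sigma_\nu^{1/2}w_{\nu i}$. The entries of all the vectors $w_{\nu i}$ are independent, with mean $0$, variance $1$ and fourth moment $3+\beta_\nu$. Their fourth powers, taken over all $p$, are uniformly integrable. The matrices $\Sigma_\nu$ are positive definite with bounded spectral norm, and their empirical spectral distributions converge weakly.
- **Assumption B.** As $p\to\infty$, $y_{n_1}=p/n_1\to y_1\in(0,\infty)$ and $y_{n_2}=p/n_2\to y_2\in(0,1)$.

### 2.1. Joint limiting null distribution of $T_d$ and $T_r$

Let $L$ be the limiting spectral distribution of $\Sigma$, and let $m_{10}=\int x\,dL$ and $m_{20}=\int x^2\,dL$. Put
$$\omega=y_1+y_2-y_1y_2,\qquad \chi=\omega+y_2(1-y_2),\qquad \bar\beta=\beta_1y_1+\beta_2y_2 .$$
Let $\omega_p,\chi_p,\bar\beta_p$ be the same expressions at $(y_{n_1},y_{n_2})$, and let $q_p=1-y_{n_2}$.

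**Theorem 2.1** ([17]). *Under Assumptions A-B and $H_0$, the matrix $S_2$ is invertible with probability tending to one, and*
$$\begin{pmatrix}T_d-\mu_0-\mu_{10}\\ T_r-\mu_{20}\end{pmatrix}\xrightarrow{d}N\left(0,\begin{pmatrix}\sigma_{110}&\sigma_{120}\\ \sigma_{120}&\sigma_{220}\end{pmatrix}\right),$$
*where*
$$\begin{aligned}
\mu_0&=n_1^{-1}\operatorname{tr}^2S_1+n_2^{-1}\operatorname{tr}^2S_2,\\
\mu_{10}&=(y_{n_1}+y_{n_2})p^{-1}\operatorname{tr}\Sigma^2+\bar\beta_p\,p^{-1}\operatorname{tr}(\Sigma\circ\Sigma),\\
\mu_{20}&=p\Big[1-\frac2{q_p}+\frac{y_{n_1}}{q_p^2}+\frac1{q_p^3}\Big]+\frac{y_{n_2}^2+\omega_p+2y_{n_2}\chi_p}{q_p^4}+\frac{2\beta_2y_{n_2}\chi_p}{q_p^3}+\frac{\bar\beta_p}{q_p^2},\\
\sigma_{110}&=4(y_1+y_2)^2m_{20}^2,\\
\sigma_{120}&=\frac{4(y_1+y_2)}{(1-y_2)^2}\Big[y_1+y_2+\frac{2y_2\chi}{1-y_2}\Big]m_{10}^2,\\
\sigma_{220}&=\frac{4\omega^2+8\omega(\chi+y_2)^2}{(1-y_2)^8}+\frac{4\bar\beta\chi^2}{(1-y_2)^6}.
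\end{aligned}$$

**Remark 2.1.** These constants equal the longer expressions printed in [17]; see Section A.2. In [17] the entries are identically distributed, so the uniform integrability in Assumption A holds automatically.

### 2.2. A recursion over the coordinates

Let $N=N_1+N_2$, and let $W$ be the $p\times N$ matrix whose columns are the vectors $w_{\nu i}$. Let $J_\nu$ index the columns from sample $\nu$. Let $H_\nu$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are supported on $J_\nu$ and sum to zero, and put $H=H_1+H_2$. Under $H_0$,
$$S_\nu=n_\nu^{-1}\Sigma^{1/2}WH_\nu W^T\Sigma^{1/2}.$$

Let $W_k$ consist of the first $k$ rows of $W$. Let $\mathcal F_k$ be the $\sigma$-field it generates and $E_k=E(\cdot\mid\mathcal F_k)$. *Step $k$*, for $0\le k<p$, reveals row $k+1$, which we write as a column vector $r=(r_1,\dots,r_N)^T$. A time-dependent symbol without a time index refers to time $k$, and $\Delta$ denotes the change from time $k$ to time $k+1$.

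Start from $K_0=H_1$ and $Q_0=H_2$. At step $k$ put $u=Kr$, $e=Qr$ and $d=|e|^2$. As long as $d>0$, define
$$K_{k+1}=K-ue^T/d,\qquad Q_{k+1}=Q-ee^T/d. \tag{2.1}$$
The second formula is Gram–Schmidt orthogonalization. Thus $W_kH_2$ has rank $k$, and $Q$ projects onto the orthogonal complement of its rows within the range of $H_2$. In particular $QW_k^T=0$.

By induction, $KW_k^T=0$ and $K=H_1-\Theta W_kH_2$ for some matrix $\Theta$. These two properties force $\Theta=H_1W_k^T(W_kH_2W_k^T)^{-1}$. Hence $KQ=0$, and $Z=KK^T$ satisfies
$$Z=H_1+H_1W_k^T(W_kH_2W_k^T)^{-1}W_kH_1,\qquad \Delta Z=uu^T/d. \tag{2.2}$$

Put $U=K^TK$, so that $UQ=0$. Let $t_0=n_1$ and $t_a=\operatorname{tr}Z^a=\operatorname{tr}U^a$ for $a\ge1$. Define
$$m=\operatorname{tr}Q=n_2-k,\qquad q=\frac m{n_2},\qquad \theta=\frac{n_1}m,\qquad V_a=\frac{q^at_a}{n_1}.$$
In particular $\theta_0=n_1/n_2=q\theta$. If the recursion reaches time $p$, then $S_2$ is invertible, and $Z_p-H_1$ has the same nonzero eigenvalues as $\theta_0S_1S_2^{-1}$. So at time $p$,
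$$T_r=\theta_0^{-2}(t_2-2t_1+n_1)-2\theta_0^{-1}(t_1-n_1)+p. \tag{2.3}$$
With $\rho_a=u^TZ^{a-1}u/d=r^TU^ar/d$, expanding the powers of $Z+uu^T/d$ gives
$$\begin{aligned}
\Delta t_1&=\rho_1, &\Delta t_3&=3\rho_3+3\rho_1\rho_2+\rho_1^3,\\
\Delta t_2&=2\rho_2+\rho_1^2,\qquad &\Delta t_4&=4\rho_4+4\rho_1\rho_3+2\rho_2^2+4\rho_1^2\rho_2+\rho_1^4 .
\end{aligned} \tag{2.4}$$

We shall show that each $V_a$ follows a polynomial $v_a$ in $\theta$. With $s=\theta-\theta_0$ and $h=s(1+\theta)$, these polynomials are
$$v_1=1,\qquad v_2=1+s,\qquad v_3=v_2^2+h,\qquad v_4=v_2^3+h(3v_2+\theta).$$
They equal $1$ at $\theta_0$. Since $h'=v_2+\theta$, their derivatives are
$$v_1'=0,\qquad v_2'=1,\qquad v_3'=3v_2+\theta,\qquad v_4'=4v_3+2v_2^2+4\theta v_2+\theta^2. \tag{2.5}$$

### 2.3. Two martingales

Fix a constant $\Lambda$ with $\Lambda p\ge\max\{n_2,\,2n_1v_4(\theta_p)/q_p^4\}$. By Lemma A.1(ii) below and Chebyshev's inequality, for each fixed $\epsilon>0$,
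$$\sup_k\ \sup_{\|A\|_F^2\le\Lambda p}P\big(|r^TAr-\operatorname{tr}A|>\epsilon p\big)=o(1/p). \tag{2.6}$$
From now on, $\epsilon=\epsilon_p$ tends to zero slowly enough that (2.6) still holds.

We define *regular* steps recursively. Let $\mathcal A_k\in\mathcal F_k$ be the event that all steps before step $k$ are regular and that $t_4\le\Lambda p$ at time $k$. Step $k$ is regular if $\mathcal A_k$ occurs and
$$|r^TAr-\operatorname{tr}A|\le\epsilon p\qquad\text{for }A=Q,\ U,\ U^2 .$$
Let $\tau\le p$ be the number of regular steps. Since $m\ge p/C$, a regular step has $d>0$, so the recursion is defined up to time $\tau$.

For the ratio statistic, define on $\mathcal A_k$ the traceless matrices and quadratic forms
$$\Gamma_a=\frac{q^a}{m}\Big(U^a-\frac{t_a}{m}Q\Big),\qquad \eta_a=r^T\Gamma_ar\qquad(a=1,2).$$
Put
$$\xi_k=\frac{2}{(q_p\theta_0)^2}(\eta_2+\alpha\eta_1)1_{\mathcal A_k},\qquad \alpha=\theta_p-q_p(1+\theta_0).$$

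For the difference statistic, let $\hat w_i$ be column $i$ of $W_k$, and let $\Omega_i$ be $\hat w_i\hat w_i^T$ with its diagonal set to zero. Let $\Sigma_{[k]}$ be the leading $k\times k$ block of $\Sigma$, and write
$$\Sigma_{[k+1]}=\begin{pmatrix}\Sigma_{[k]}&\sigma\\ \sigma^T&\lambda\end{pmatrix},\qquad \pi=\operatorname{tr}\Sigma_{[k]},\qquad X=W_k^T\Sigma_{[k]}W_k-\pi I_N .$$
Both $|\sigma|$ and $\lambda$ are at most $\|\Sigma\|$. Let $c\in\mathbb R^N$ have entries $1/n_1$ on $J_1$ and $-1/n_2$ on $J_2$. Put
$$\zeta_k=\sum_{i\ne j}c_ic_j\big(4\phi_{ij}r_i+2\lambda X_{ij}r_ir_j\big),\qquad \phi_{ij}=\hat w_i^T\Sigma_{[k]}\Omega_j\sigma .$$

Both $\xi_k$ and $\zeta_k$ are $\mathcal F_{k+1}$-measurable, and $E_k\xi_k=E_k\zeta_k=0$. Theorem 2.1 follows from the martingale central limit theorem and the next three propositions. In them, sums run over $0\le k<p$ and limits are in probability.

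**Proposition 2.1.** *Under the conditions of Theorem 2.1, $P(\tau=p)\to1$, the variables $p\xi_k^2$ are uniformly integrable, and*
$$T_r-\mu_{20}=\sum_k\xi_k+o_p(1),\qquad \sum_kE_k\xi_k^2\to\sigma_{220}.$$

**Proposition 2.2.** *Under the conditions of Theorem 2.1, the variables $p\zeta_k^2$ are uniformly integrable, and*
$$T_d-\mu_0-\mu_{10}=\sum_k\zeta_k+o_p(1),\qquad \sum_kE_k\zeta_k^2\to\sigma_{110}.$$

**Proposition 2.3.** *Under the conditions of Theorem 2.1, $\sum_kE_k\zeta_k\xi_k\to\sigma_{120}$.*

## Appendix

Section A.1 lists the classical facts we use, Section A.2 matches our constants with those of [17], and Section A.3 gives the proofs.

### A.1. Review of classical results

Let $(Y_k)$ be an array of square-integrable martingale differences. We use three results from [7, Corollary 3.1, Theorems 2.2 and 2.10].

- *Central limit theorem.* Suppose that $\sum_kE_kY_k^2$ tends in probability to a constant $v$, and that $\sum_kE[Y_k^2;|Y_k|>\delta]\to0$ for every $\delta>0$. Then $\sum_kY_k\xrightarrow{d}N(0,v)$.
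- *Doob's inequality.* $E\max_l|\sum_{k<l}Y_k|^2\le4\sum_kE|Y_k|^2$. Applied to each coordinate, it also holds for vectors.
- *Burkholder's inequality*, combined with Minkowski's. $\|\sum_kY_k\|_4^2\le C\sum_k\|Y_k\|_4^2$.

We also use three second-moment calculations. First, if $r$ is a row or column of $W$ and $A,B$ are deterministic and symmetric, direct expansion gives
$$\operatorname{Cov}(r^TAr,r^TBr)=2\operatorname{tr}AB+\sum_i(Er_i^4-3)A_{ii}B_{ii}. \tag{A.1}$$
In particular $\operatorname{Var}(r^TAr)\le C\|A\|_F^2$ for every square matrix $A$.

Second, call a function $f_{ij}$ of columns $i$ and $j$ *degenerate* if its conditional mean given either column is zero. Degenerate terms with different unordered index pairs are orthogonal, so
$$E\Big(\sum_{i\ne j}f_{ij}\Big)^2\le2\sum_{i\ne j}Ef_{ij}^2. \tag{A.2}$$

Third, the entries $X_{ij}$, $i\le j$, are centered and uncorrelated, with variances at most $Cp$. Hence, for deterministic $M$,
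$$E\operatorname{tr}^2(MX)\le Cp\|M\|_F^2,\qquad E\|X\|_F^2\le Cp^3. \tag{A.3}$$

### A.2. Verification of the constants

This section serves only to compare notation with [17]. Here we write $y=y_2$, $q=1-y$ and $\gamma=qy_1$, so that
$$\omega=\gamma+y,\qquad \chi=\gamma+1-q^2=q(y_1+y)+y.$$
The quantities $\mu_0$, $\mu_{10}$, $\sigma_{110}$ and the part of $\mu_{20}$ of order $p$ are visibly the same in both papers.

The remaining part of $\mu_{20}$ in [17] is the following expression, evaluated at $(y_{n_1},y_{n_2})$:
$$\Big[-\frac{2y}{q^2}+\frac{2y_1y+y_1}{q^3}+\frac{y^2+3y}{q^4}\Big]+2\beta_2y\Big[-\frac1q+\frac{y_1}{q^2}+\frac1{q^3}\Big]+\frac{\bar\beta}{q^2}.$$
The first bracket times $q^4$ equals $\gamma(1+2y)+y+5y^2-2y^3=y^2+\omega+2y\chi$. The second bracket equals $\chi/q^3$.

The value of $\sigma_{120}/m_{10}^2$ in [17] is
$$\frac{8y(y_1+y)^2+4y_1^2+4y^2}{q^2}+\frac{8y_1y+8y^3}{q^3}=\frac{(4+8y)(y_1+y)^2}{q^2}+\frac{8y^2(y_1+y)}{q^3}.$$
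This is our value with $\chi=q(y_1+y)+y$ substituted.

Finally, the coefficient of $4\bar\beta$ in the $\sigma_{220}$ of [17] is the expanded square of $(y_1+y)/q^2+y/q^3=\chi/q^3$. The other terms are
$$\frac{8y_1^3+16y_1^2y}{q^5}+\frac{4y_1^2+40y_1^2y+64y_1y^2}{q^6}+\frac{8y_1y^4+56y_1y^2+48y^3+8y_1y}{q^7}+\frac{8y^5+24y^3+4y^2}{q^8}.$$
Multiplied by $q^8$, they become
$$8\gamma^3+(4+56y-16y^2)\gamma^2+(8y+120y^2-64y^3+8y^4)\gamma+4y^2+72y^3-48y^4+8y^5 .$$
This is the expansion of $4(\gamma+y)^2+8(\gamma+y)(\gamma+3y-y^2)^2=4\omega^2+8\omega(\chi+y)^2$.

### A.3. Proofs of the theorem, propositions and lemmas

Subsection A.3.1 proves laws of large numbers for the recursion, and Subsection A.3.2 proves the results of Section 2. The two lemmas in Subsection A.3.3 depend only on Section A.1.

#### A.3.1. Preparatory works

**Skeleton.** Step 1 gives rules for discarding errors. Step 2 proves
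$$\max_{k\le\tau}|V_a-v_a|=o_p(1)\quad(1\le a\le4),\qquad P(\tau=p)\to1. \tag{A.4}$$
Step 3 proves
$$\max_{k<\tau}|\operatorname{diag}\Gamma_a-\theta_0c|=o_p(p^{-1/2})\qquad(a=1,2). \tag{A.5}$$

**Step 1.** By (2.2), the nonzero eigenvalues of $Z$ are at least $1$. So on $\mathcal A_k$,
$$t_1\le t_2\le t_3\le t_4\le\Lambda p,\qquad \|Z\|\le Cp^{1/4},\qquad \|\Gamma_a\|_F^2\le C/p. \tag{A.6}$$
Put $\eta_0=d/m-1$. On a regular step,
$$\eta_0,\eta_1,\eta_2=O(\epsilon),\qquad \rho_a=t_a/m+O(\epsilon)\quad(a=1,2). \tag{A.7}$$
We also use repeatedly that $q_{k+1}=q(1-1/m)$ and $\theta/m=\theta^2/n_1=n_1/m^2=\Delta\theta+O(p^{-2})$.

For scalars or vectors, write $R_k\simeq R_k'$ if
$$\max_{l\le\tau}\Big|\sum_{k<l}(R_k-R_k')\Big|=o_p(1).$$
In the following rules, $R_k$ and $f_k$ are $\mathcal F_{k+1}$-measurable.

- **(R1)** If $\sum_{k<\tau}|R_k|=o_p(1)$, then $R_k\simeq0$.
- **(R2)** If the variables $p|R_k|1_{\mathcal A_k}$ are uniformly integrable, then $R_k\simeq E_kR_k$.
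- **(R3)** Suppose that $E[|f_k|^2;\mathcal A_k]\le C$. Suppose also that $\gamma_k=\bar\gamma_k+O(\epsilon)$ on regular steps, where $\bar\gamma_k$ is $\mathcal F_k$-measurable and $|\bar\gamma_k|\le C$ on $\mathcal A_k$. Then $\gamma_kf_k/p\simeq\bar\gamma_kE_kf_k/p$.

Rule (R1) is immediate. For (R2), we may replace $R_k$ by $R_k1_{\mathcal A_k}$, because $\mathcal A_k$ occurs whenever $k<\tau$. Split $R_k$ according to whether $p|R_k|\le M$, and center both parts conditionally. By Doob's inequality, the largest partial sum of the first part has second moment at most $4M^2/p$. The sum of the absolute values of the second part has mean at most $2\sup_kE[p|R_k|;\,p|R_k|>M]$. Let $p\to\infty$ and then $M\to\infty$. Rule (R3) follows from (R1) and (R2).

**Step 2.** Each product in (2.4) has at most one factor $\rho_3$ or $\rho_4$. Since $U\ge0$, (A.1) gives $E_k(r^TU^br)^2\le Ct_b^2\le Cp^2$ on $\mathcal A_k$ for $b\le4$. By (A.7) and (R3), every $\rho_b$ may therefore be replaced by $t_b/m=q^{-b}\theta V_b$ in
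$$\Delta V_a=q_{k+1}^a\,\Delta t_a/n_1-aV_a/m+O(p^{-2}).$$
The term $a\rho_a$ of $\Delta t_a$ then cancels $-aV_a/m$ up to $O(p^{-2})$. What remains is
$$\begin{aligned}
\Delta V_1&\simeq0, &\Delta V_3&\simeq(3V_1V_2+\theta V_1^3)\Delta\theta,\\
\Delta V_2&\simeq V_1^2\Delta\theta,\qquad &\Delta V_4&\simeq(4V_1V_3+2V_2^2+4\theta V_1^2V_2+\theta^2V_1^4)\Delta\theta .
\end{aligned}$$
Each $V_a$ starts at $1$, and each right side involves only lower indices. Summing successively for $a=1,2,3,4$ gives Riemann sums for the derivatives in (2.5). This proves the first part of (A.4).

By the choice of $\Lambda$, it follows that $t_4\le\Lambda p$ at time $\tau$ with probability tending to one. If this holds and $\tau<p$, then for some $k$ the event $\mathcal A_k$ occurs but step $k$ is not regular. On $\mathcal A_k$, the squared Frobenius norms of $Q,U,U^2$ are at most $\Lambda p$. By (2.6), the probability that such a $k$ exists is at most $3p\cdot o(1/p)$. This proves (A.4).

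**Step 3.** Use (2.1), the identity $U^2=K^TZK$ and the relation $K_{k+1}^Tu=Ur-\rho_1e$. They give
$$\begin{aligned}
d\,\Delta\operatorname{diag}Q&=-e\circ e,\\
d\,\Delta\operatorname{diag}U&=-2e\circ Ur+\rho_1\,e\circ e,\\
d\,\Delta\operatorname{diag}U^2&=-2e\circ U^2r+\rho_2\,e\circ e+(Ur-\rho_1e)\circ(Ur-\rho_1e).
\end{aligned}$$
Four vectors occur here: $e\circ e$, $e\circ Ur$, $e\circ U^2r$ and $Ur\circ Ur$. Since $UQ=0$, their conditional means are $\operatorname{diag}Q$, $0$, $0$ and $\operatorname{diag}U^2$.

For symmetric $\mathcal F_k$-measurable $A$ and $B$, Lemma A.1(i) gives $E_k|Ar\circ Br|^2\le C\sum_i(A^2)_{ii}(B^2)_{ii}$. As $Q_{ii}\le1$ and $\sum_i((U^2)_{ii})^2\le t_4$, this is at most $Cp$ on $\mathcal A_k$ for each of the four vectors. So (R3) applies to them after division by $p^{1/2}$.

The matrix $H$ subtracts from a vector its averages on $J_1$ and $J_2$. Hence
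$$\varphi_k=p^{-1/2}\big(|H\operatorname{diag}Q|+|H\operatorname{diag}U|+|H\operatorname{diag}U^2|\big)$$
vanishes at $k=0$. By (R3),
$$\varphi_l\le o_p(1)+\frac Cp\sum_{k<l}\varphi_k\qquad(l\le\tau),$$
where the $o_p(1)$ term does not depend on $l$. Iterating this inequality gives $\max_{l\le\tau}\varphi_l=o_p(1)$. Thus $|H\operatorname{diag}\Gamma_a|=o_p(p^{-1/2})$, uniformly in $k<\tau$.

It remains to find the two averages. The columns of $K$ indexed by $J_1$ are those of $H_1$, and $Q$ vanishes on $J_1$. So the entries of $\operatorname{diag}\Gamma_a$ on $J_1$ sum to $q^at_{a-1}/m=\theta_0V_{a-1}=\theta_0+o_p(1)$. Those on $J_2$ have the opposite sum, since $\operatorname{tr}\Gamma_a=0$. This proves (A.5).

#### A.3.2. Proofs of the theorem and propositions

*Proof of Theorem 2.1.* Fix real numbers $a,b$, and let $Y_k=a\zeta_k+b\xi_k$. By Propositions 2.1–2.3, $\sum_kE_kY_k^2$ tends in probability to $a^2\sigma_{110}+2ab\sigma_{120}+b^2\sigma_{220}$. Uniform integrability gives
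$$\sum_kE[Y_k^2;|Y_k|>\delta]\le\max_kE[pY_k^2;\ pY_k^2>p\delta^2]\to0 .$$
The martingale central limit theorem and the Cramér–Wold device give the stated limit. The matrix $S_2$ is invertible on $\{\tau=p\}$. $\square$

*Proof of Proposition 2.1.* By (A.6) and Lemma A.1(ii), the variables $p\eta_a^21_{\mathcal A_k}$, $a=0,1,2$, are uniformly integrable. So are the variables $p\xi_k^2$. Below, all terms $o_p(1/p)$ are uniform in $k<\tau$.

**Conditional moments.** Since $UQ=0$, for $a,b\in\{1,2\}$ we have
$$\operatorname{tr}\Gamma_a\Gamma_b=\frac{n_1}{m^2}(V_{a+b}+\theta V_aV_b),\qquad \operatorname{tr}Q\Gamma_a=-\theta V_a .$$
Hence (A.1), (A.4) and (A.5) give
$$\begin{aligned}
E_k\eta_a\eta_b&=2(v_{a+b}+\theta v_av_b)\Delta\theta+\theta_0^2\bar\beta_p/p+o_p(1/p),\\
E_k\eta_0\eta_a&=-2v_a\Delta\theta-\beta_2\theta_0/n_2+o_p(1/p).
\end{aligned} \tag{A.8}$$
Let $\tilde\eta_a=\eta_a/(1+\eta_0)$. On regular steps, $\tilde\eta_a=\eta_a-\eta_0\eta_a(1+O(\epsilon))$ and $\tilde\eta_1^2=\eta_1^2(1+O(\epsilon))$. By (R1) and (R2),
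$$\tilde\eta_a\simeq\eta_a-E_k\eta_0\eta_a,\qquad \tilde\eta_1^2\simeq E_k\eta_1^2. \tag{A.9}$$

**Fluctuations of the first two traces.** Define
$$x=n_1(V_1-1),\qquad z=n_1(V_2-v_2)-2\theta x .$$
Both vanish at time $0$. The definitions give $q^a\rho_a=\theta V_a+\tilde\eta_a$ exactly, so (2.4) becomes
$$\begin{aligned}
\Delta x&=(1-1/m)\tilde\eta_1-n_1V_1/m^2,\\
n_1\Delta V_2&=(1-1/m)^2\big\{2\tilde\eta_2+(\theta+x/m+\tilde\eta_1)^2\big\}-(3-2/m)\,n_1V_2/m^2 .
\end{aligned}$$
The first line gives $\Delta x=\tilde\eta_1-\Delta\theta+o_p(1/p)$. By (A.8) and (A.9),
$$\Delta x\simeq\eta_1+\Delta\theta+\beta_2\theta_0/n_2. \tag{A.10}$$
Doob's inequality now shows that $\max_{k\le\tau}|x|=O_p(1)$. Together with (A.7), this gives, up to $o_p(1/p)$,
$$\begin{aligned}
n_1\Delta V_2&=2\tilde\eta_2+\tilde\eta_1^2+2\theta\tilde\eta_1+\theta^2+(2x-2\theta-3v_2)\Delta\theta,\\
n_1\Delta v_2&=\theta^2+\theta\Delta\theta,\\
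\Delta(2\theta x)&=2\theta\tilde\eta_1+(2x-2\theta)\Delta\theta .
\end{aligned}$$
Thus $\Delta z\simeq2\tilde\eta_2+\tilde\eta_1^2-(3v_2+\theta)\Delta\theta$. By (A.8) and (A.9),
$$\Delta z\simeq2\eta_2+(3v_2+\theta)\Delta\theta+2\beta_2\theta_0/n_2+\theta_0^2\bar\beta_p/p. \tag{A.11}$$

**Summation.** We work on $\{\tau=p\}$. Outside sums over $k$, all symbols now refer to time $p$, when
$$\theta_0=q\theta,\qquad s=\theta y_{n_2},\qquad h=\theta^2\omega_p,\qquad 1+\alpha=\theta\chi_p. \tag{A.12}$$
Substituting $t_1=(n_1+x)/q$ and $t_2=(n_1v_2+z+2\theta x)/q^2$ in (2.3) gives
$$T_r=p\Big[1-\frac2q+\frac{y_{n_1}}{q^2}+\frac1{q^3}\Big]+\frac{z+2\alpha x}{(q\theta_0)^2}.$$
Sum (A.10) and (A.11), using $3v_2+\theta=v_3'$ and $v_3-1=2s+s^2+h$. We obtain
$$z+2\alpha x=2\sum_k(\eta_2+\alpha\eta_1)+s^2+h+2(1+\alpha)(s+\beta_2\theta_0y_{n_2})+\theta_0^2\bar\beta_p+o_p(1).$$
By (A.12), the deterministic part equals
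$$\theta^2\big(y_{n_2}^2+\omega_p+2y_{n_2}\chi_p+2q\beta_2y_{n_2}\chi_p+q^2\bar\beta_p\big).$$
Dividing by $(q\theta_0)^2=q^4\theta^2$ proves that $T_r-\mu_{20}=\sum_k\xi_k+o_p(1)$.

For $(a,b)=(1,1),(1,2),(2,2)$, the polynomial $2(v_{a+b}+\theta v_av_b)$ is the derivative of $2h$, $2hv_2$ and $2hv_2^2+h^2$, respectively. These vanish at $\theta_0$. So (A.8) and (A.12) give
$$\begin{aligned}
\sum_kE_k(\eta_2+\alpha\eta_1)^2&=h^2+2h(v_2+\alpha)^2+\theta_0^2\bar\beta_p(1+\alpha)^2+o_p(1)\\
&=\theta^4\big\{\omega_p^2+2\omega_p(\chi_p+y_{n_2})^2+q^2\bar\beta_p\chi_p^2\big\}+o_p(1).
\end{aligned}$$
Multiplying by $4/(q^8\theta^4)$ yields the limit $\sigma_{220}$. $\square$

*Proof of Proposition 2.2.* Let $D$ be the diagonal matrix with diagonal $c$, and put $\kappa=1/n_1+1/n_2$. Then
$$\sum_ic_i=O(1/p),\qquad \sum_ic_i^2=\kappa+O(p^{-2}). \tag{A.13}$$
In the first two parts of the proof the time is $p$, so that $X=W^T\Sigma W-(\operatorname{tr}\Sigma)I_N$.

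**Removing the sample means.** Since $DH=H_1/n_1-H_2/n_2$, we have $T_d=\operatorname{tr}(DHW^T\Sigma W)^2$. Completing the square gives
$$T_d-\mu_0=\operatorname{tr}(DHX)^2-\sum_\nu n_\nu^{-3}\operatorname{tr}^2(H_\nu X).$$
The last sum is $O_p(1/p)$ by (A.3).

Write $H=I_N-\sum_\nu\iota_\nu\iota_\nu^T$, where $\iota_\nu$ is the indicator of $J_\nu$ scaled to unit length. Then $\operatorname{tr}(DHX)^2-\operatorname{tr}(DX)^2$ is a fixed linear combination of the terms
$$\frac{(\iota_\nu^TX\iota_{\nu'})^2}{n_\nu n_{\nu'}}\qquad\text{and}\qquad \sum_ic_i\Big(\sum_j\delta_jX_{ij}\Big)^2,\quad\text{where }\delta=\iota_\nu/\sqrt{n_\nu}.$$
Terms of the first kind are $O_p(1/p)$ by (A.3). In a term of the second kind, $\|\sum_{j\ne i}\delta_jX_{ij}\|_2\le C$ and $\|\delta_iX_{ii}\|_2\le Cp^{-1/2}$. Omitting $j=i$ therefore costs $O_p(p^{-1/2})$. By Lemma A.2 with $\psi_j=\hat w_j$, what remains is $\operatorname{tr}\Sigma^2\sum_{i\ne j}c_i\delta_j^2+o_p(1)$, which is $o_p(1)$ by (A.13). Hence
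$$T_d-\mu_0=\sum_ic_i^2X_{ii}^2+\sum_{i\ne j}c_ic_jX_{ij}^2+o_p(1).$$

**Extracting the multilinear part.** The summands $c_i^2X_{ii}^2$ are independent, and the variables $pc_i^2X_{ii}^2$ are uniformly integrable by Lemma A.1(ii). By the truncation used for (R2), their sum is within $o_p(1)$ of its mean. By (A.1), that mean is $\mu_{10}+\kappa\operatorname{tr}\Sigma^2+o(1)$.

For $i\ne j$, put $M_i=\hat w_i\hat w_i^T-I_p$ and expand
$$X_{ij}^2=\operatorname{tr}\Sigma^2+\operatorname{tr}(\Sigma^2M_i)+\operatorname{tr}(\Sigma^2M_j)+\operatorname{tr}(\Sigma M_i\Sigma M_j).$$
Multiply by $c_ic_j$ and sum. By (A.13), the constant terms contribute $-\kappa\operatorname{tr}\Sigma^2+o(1)$. Each $\operatorname{tr}(\Sigma^2M_i)$ is centered, has variance $O(p)$ and receives a total coefficient $O(p^{-2})$. These terms contribute $o_p(1)$.

In the last term, replace $M_i$ by $\Omega_i$ and then $M_j$ by $\Omega_j$. The first replacement removes $\sum_a(W_{ai}^2-1)(\Sigma M_j\Sigma)_{aa}$, and the second removes $\sum_a(W_{aj}^2-1)(\Sigma\Omega_i\Sigma)_{aa}$. Both expressions are degenerate. Both have second moment $O(p)$, because the diagonal entries in them are centered quadratic forms with bounded variance. By (A.2), their total contribution is $O_p(p^{-1/2})$. Therefore
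$$T_d-\mu_0-\mu_{10}=G_p+o_p(1),\qquad\text{where}\quad G_k=\sum_{i\ne j}c_ic_j\operatorname{tr}(\Sigma_{[k]}\Omega_i\Sigma_{[k]}\Omega_j).$$

**The increments.** Step $k$ borders $\Omega_i$ with the vector $r_i\hat w_i$ and a zero corner. Block multiplication gives
$$\Delta G=\zeta_k+2\sum_{i\ne j}c_ic_j(\sigma^T\hat w_i)(\sigma^T\hat w_j)r_ir_j .$$
The last terms are martingale differences with second moments $O(p^{-2})$. Since $G_0=0$, we get $G_p=\sum_k\zeta_k+o_p(1)$.

Put $\ell_i=c_i\sum_{j\ne i}c_j\phi_{ij}$ and $F=\operatorname{tr}\Sigma_{[k]}^2$. Then
$$E_k\zeta_k^2=16|\ell|^2+8\lambda^2\sum_{i\ne j}c_i^2c_j^2X_{ij}^2 .$$
The vector $\Omega_j\sigma$ is centered, and its coordinates are bounded in $L^4$ by Lemma A.1(i). Its covariance matrix has diagonal entries $|\sigma|^2-\sigma_a^2$ and off-diagonal entries $\sigma_a\sigma_b$. So $E\phi_{ij}^2=|\sigma|^2F+O(1)$, while $EX_{ij}^2=F$.

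Apply Lemma A.2 with $\gamma_i=pc_i^2$ and $\delta_j=c_j$, once with $\psi_j=\Omega_j\sigma$ and once with $\psi_j=\hat w_j$. Since $\Delta F=2|\sigma|^2+\lambda^2$, it gives
$$\big\|E_k\zeta_k^2-8\kappa^2F\,\Delta F\big\|_2\le Cp^{-3/2}.$$
Now $2\sum_kF\,\Delta F=(\operatorname{tr}\Sigma^2)^2+O(p)$ and $\kappa\operatorname{tr}\Sigma^2\to(y_1+y_2)m_{20}$. Hence $\sum_kE_k\zeta_k^2\to\sigma_{110}$.

The same bound shows that $16E|\ell|^2\le E\zeta_k^2\le C/p$. As $\zeta_k$ is multilinear of degree four, Lemma A.1(i) gives $E(p\zeta_k^2)^2\le C$. This implies uniform integrability. $\square$

*Proof of Proposition 2.3.* We keep the notation $D$, $\kappa$ and $\ell$. On $\mathcal A_k$, for $a=1,2$,
$$E_k\zeta_k\eta_a=4\lambda\operatorname{tr}(DXD\Gamma_a)-4\lambda\sum_ic_i^2X_{ii}(\Gamma_a)_{ii}+4\sum_i(Er_i^3)\,\ell_i\,(\Gamma_a)_{ii}.$$

**The last two terms are negligible.** By (A.6) and the Cauchy–Schwarz inequality, the second term has $L^1$ norm $O(p^{-3/2})$ on $\mathcal A_k$. In the third term, $\sum_k|\ell|=O_p(p^{1/2})$, so (A.5) and (R1) allow us to replace $(\Gamma_a)_{ii}$ by $\theta_0c_i$. This leaves $4\theta_0\sum_{i\ne j}(Er_i^3)c_i^2c_j\phi_{ij}$, whose $L^2$ norm is $O(p^{-3/2})$ by (A.2). Thus
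$$E_k\zeta_k\eta_a\simeq4\lambda\operatorname{tr}(DXD\Gamma_a).$$

**An exact formula for the first term.** From $KH=K$ and $KH_1=H_1$ we get $KD=\kappa H_1-K/n_2$. Also $QD=-Q/n_2$. Since $KW_k^T=QW_k^T=0$, we have $KX=-\pi K$ and $QX=-\pi Q$. Therefore
$$KDXDK^T=\kappa^2H_1XH_1+\frac{2\kappa\pi}{n_2}H_1-\frac{\pi}{n_2^2}Z,\qquad QDXDQ=-\frac{\pi}{n_2^2}Q .$$
As $U^a=K^TZ^{a-1}K$, it follows that
$$\begin{aligned}
n_2\operatorname{tr}(DXD\Gamma_1)&=\kappa^2\operatorname{tr}(XH_1)+2\kappa\theta_0\pi,\\
n_2\operatorname{tr}(DXD\Gamma_2)&=\kappa^2q\operatorname{tr}(XZ)+2\kappa\theta_0\pi V_1 .
\end{aligned} \tag{A.14}$$
By (A.3), $\|\operatorname{tr}(XH_1)\|_2\le Cp$, so this trace is negligible. Only $\operatorname{tr}(XZ)$ remains.

**The remaining trace.** With $g=W_k^T\sigma$, we have $\Delta X=\lambda(rr^T-I_N)+rg^T+gr^T$. By (2.2),
$$\Delta\operatorname{tr}(XZ)=\lambda(r^TZr-t_1)+2g^TZr+\frac{u^TXu+\lambda(r^Tu)^2-\lambda|u|^2+2(r^Tu)(g^Tu)}{d}.$$
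Note that $\operatorname{tr}K=n_1$, $\|K\|_F^2=t_1$, $E|g|^2\le Cp$ and $\|K^TXK\|_F\le\|Z\|\,\|X\|_F$. So (A.1), (A.3) and (A.6) give the following bounds.

| Quantity | $L^2$ norm on $\mathcal A_k$ |
|---|---|
| $r^TZr-t_1$ and $r^Tu-n_1$ | $O(p^{1/2})$ |
| $g^TZr$ and $g^Tu$ | $O(p^{3/4})$ |
| $u^Tu$ | $O(p)$ |
| $u^TXu-\operatorname{tr}(XZ)$ | $O(p^{7/4})$ |
| $\operatorname{tr}(XZ)$ | $O(p^2)$ |

On a regular step $d=m(1+O(\epsilon))$. Hence, up to errors whose $L^1$ norm on $\{k<\tau\}$ is uniformly $o(p)$,
$$\Delta\operatorname{tr}(XZ)=\frac{\operatorname{tr}(XZ)+\lambda n_1^2}{m},\qquad\text{and so}\qquad \Delta\{q\operatorname{tr}(XZ)\}=\lambda n_1\theta_0 .$$
Since $\lambda=\Delta\pi$, summing gives $q\operatorname{tr}(XZ)=n_1\theta_0\pi+o_p(p^2)$, uniformly in $k\le\tau$.

Insert this in (A.14), and use (A.4), (A.12) and $2\sum_k\pi\,\Delta\pi=\operatorname{tr}^2\Sigma+O(p)$. We obtain
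$$\begin{aligned}
\sum_kE_k\zeta_k\xi_k&=\frac{8\kappa\theta_0}{n_2(q_p\theta_0)^2}\,(\kappa n_1+2+2\alpha)\sum_k\pi\,\Delta\pi+o_p(1)\\
&=\frac{4\kappa\operatorname{tr}^2\Sigma}{q_p^2}\Big(\kappa+\frac{2\chi_p}{n_2q_p}\Big)+o_p(1).
\end{aligned}$$
This tends to $\sigma_{120}$. $\square$

#### A.3.3. Technical lemmas

Both lemmas are stated under Assumptions A-B. A polynomial is *multilinear* if no variable appears in it with a power above one.

**Lemma A.1.** *(i) Every multilinear polynomial $f$ of degree at most four in the entries of $W$ satisfies $\|f\|_4\le C\|f\|_2$.*

*(ii) The variables $(r^TAr-\operatorname{tr}A)^2$ are uniformly integrable as $p$ varies, $r$ ranges over the rows and columns of $W$, and $A$ ranges over deterministic matrices with $\|A\|_F\le1$.*

*Proof.* (i) List the entries of $W$ as $z_1,z_2,\dots$. Write $f=Ef+\sum_iz_if_i$, where $f_i$ is multilinear of lower degree in $z_1,\dots,z_{i-1}$. Burkholder's inequality and induction on the degree give
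$$\|f-Ef\|_4^2\le C\sum_i\|f_i\|_4^2\le C\sum_i\|f_i\|_2^2=C\operatorname{Var}f .$$

(ii) The off-diagonal part of the form is bounded in $L^4$ by (i). Given $\delta>0$, Assumption A lets us split $r_i^2-1$ into two centered functions of $r_i$, one bounded by a constant $C_\delta$ and the other with variance at most $\delta$. By Burkholder's inequality, $r^TAr-\operatorname{tr}A$ is then the sum of two variables. The first has an $L^4$ norm bounded in terms of $\delta$ alone, and the second has second moment at most $\delta$. As $\delta$ is arbitrary, (ii) follows. $\square$

**Lemma A.2.** *Let $k\le p$. Let $\psi_j\in\mathbb R^k$ be a centered function of $\hat w_j$ with $\|\operatorname{Cov}\psi_j\|\le C$ and $E|\psi_j|^4\le Cp^2$. Put $\Phi_{ij}=\hat w_i^T\Sigma_{[k]}\psi_j$, and let $\gamma_i,\delta_j$ be deterministic and $O(1/p)$. Then both*
$$\sum_{i\ne j}\gamma_i\delta_j^2\Phi_{ij}^2\qquad\text{and}\qquad\sum_i\gamma_i\Big(\sum_{j\ne i}\delta_j\Phi_{ij}\Big)^2$$
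*differ from $\sum_{i\ne j}\gamma_i\delta_j^2E\Phi_{ij}^2$ by $O(p^{-1/2})$ in $L^2$.*

*Proof.* For $i\ne j$, conditioning on $\hat w_j$ and using Lemma A.1(i) gives $E\Phi_{ij}^4\le CE|\psi_j|^4\le Cp^2$. So any product of four such factors has expectation $O(p^2)$.

In the first sum, terms with disjoint index pairs are independent, and only $O(p^3)$ pairs of terms share an index. Its variance is therefore $O(p^{-6}\cdot p^3\cdot p^2)=O(1/p)$.

The second sum minus the first is $\sum\gamma_i\delta_j\delta_l\Phi_{ij}\Phi_{il}$, taken over distinct $i,j,l$. The expectation $E\Phi_{ij}\Phi_{il}\Phi_{i'j'}\Phi_{i'l'}$ vanishes unless $j,l\in\{i',j',l'\}$ and $j',l'\in\{i,j,l\}$. Two cases remain.

- The two triples coincide as sets. There are $O(p^3)$ such terms, each of size $O(p^2)$.
- We have $\{j,l\}=\{j',l'\}$ and $i\ne i'$. There are $O(p^4)$ such terms. Integrating out $\hat w_i$ and $\hat w_{i'}$ shows that each equals $E(\psi_j^T\Sigma_{[k]}^2\psi_l)^2=O(p)$.

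The second moment of the difference is thus $O(p^{-6}\cdot p^5)=O(1/p)$. $\square$
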